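# On the estimation of spectral singularities of arbitrary geometry in Gaussian random fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** The article considers stationary Gaussian random fields on $\mathbb Z^D$, $D\ge2$, whose spectral density is singular on a set that moves with an unknown parameter. The density may be any Muckenhoupt weight that the parameter deforms smoothly. Under nondegeneracy conditions and a growth condition on the information, the model is locally asymptotically normal, whatever the geometry of the singular set. The maximum likelihood estimator of all parameters is asymptotically normal and efficient. A minimum contrast estimator based on the periodogram attains the same rates. On a window of size $T$, a transversally moving singular set of dimension $\alpha>D-2$ is located at the rate $T^{-1-\alpha/2}$. For hypersurfaces the limiting information is found explicitly in terms of the chords of the window.

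## 1 Introduction

Cyclical long memory corresponds to a spectral singularity away from the origin. For a time series this is usually a pair of points, as in the model of Gray et al. (1989). A random field has many more possibilities. The Gegenbauer fields of Espejo et al. (2015) are singular on four lines, and the isotropic fields of Olenko (2013) on spheres. The position of the singular set determines the wavelengths and directions seen in the data, and it is seldom known.

Estimation is well developed when singularities are absent or fixed. For long-memory series see Dahlhaus (1989) and Chong and Mies (2025). For fields see Guyon (1982), Dahlhaus and Künsch (1987), Anh et al. (2004), Boissy et al. (2005), Yao and Brockwell (2006) and Guillaumin et al. (2022). Castruccio (2026) treats infill asymptotics.

An unknown location is harder, because the Whittle information for it is typically infinite. Giraitis et al. (2001) proved $T$-consistency of a Gaussian estimator of the pole of a time series and discussed its non-standard limit behaviour. Hidalgo (2005) obtained a normal limit at a slower rate. Alomari et al. (2020) and Ayache et al. (2022) constructed simultaneous estimators of location and memory from filter transforms. These results concern one time variable.

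For Gegenbauer fields, Espejo et al. (2015) studied minimum contrast estimators (MCEs) of the memory parameters. Their weight function must vanish on the singular lines, which therefore have to be known. They noted that the joint distribution of location and memory estimators was unknown, and they posed the problem of estimating both by one contrast.

This paper solves that problem in a class of models that places no condition on the shape of the singular set. The main finding is that estimating an unknown singularity is a regular problem as soon as $D\ge2$. Theorem 1 gives the likelihood theory. Theorem 2 identifies the optimal rates in every such model and gives a periodogram contrast that attains them. Theorem 3 expresses the rate through the dimension of the singular set, which may be fractional. Theorem 4 gives the exact information for curved and crossing hypersurfaces. We know of no published limit theory for fields with an unknown singular set.

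Several tools are borrowed. The weighted polynomial inequalities are of the type found by Mastroianni and Totik (2000). The global analysis of the likelihood ratio follows Ibragimov and Has'minskii (1981), and Lemma 3 uses the commutator argument of Friedrichs (1944). The contrast in Theorem 2 is a tapered form of the debiased Whittle likelihood of Sykulski et al. (2019) and Guillaumin et al. (2022). Lemma 5 is a multivariate counterpart of results of Danka and Totik (2018). Formula (5) resembles Widom's formula for discontinuous symbols (Sobolev 2013), which is not used here.

Section 2 defines the models and Section 3 states the results. The proofs are in Section 4 and examples in Section 5. Section 6 lists open questions. The conditions **A1**–**A5** are collected in the Appendix.

The letters $c$ and $C$ denote positive constants that do not depend on $T$ and may change from line to line. We write $x\asymp y$ when $cy\le x\le Cy$.

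## 2 Random fields with unknown spectral singularities

Let $D\ge2$ and $\mathbb T^D=(\mathbb R/2\pi\mathbb Z)^D$. Integrals written without a differential, and the norms $\|\cdot\|_r$, refer to normalized Lebesgue measure on $\mathbb T^D$.

Let $Y_t$, $t\in\mathbb Z^D$, be a real zero-mean stationary Gaussian field with $E_\theta Y_0Y_t=\int e^{it\cdot\lambda}f_\theta(\lambda)$. The parameter $\theta=(\nu,\beta)\in\Theta\subset\mathbb R^m$ has a location part $\nu$ and a part $\beta$ containing memory and scale parameters. Its true value is $\theta_0=(\nu_0,\beta_0)$, and we write $f_0$, $P_0$, $E_0$ accordingly. For $k=(k_\nu,k_\beta)$, the symbol $\partial_k$ denotes the derivative in $\theta$ in the direction $k$.

For a diffeomorphism $\Phi$ and a distribution $g$, put $\langle\Phi_*g,\phi\rangle=\langle g,\phi\circ\Phi\rangle$. The models have the form
$$f_\theta=(\Phi_\nu)_*w_\theta,\qquad w_\theta=e^{b(\cdot,\theta)},\qquad \Phi_{\nu_0}=\mathrm{id}.\tag{1}$$
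The diffeomorphisms $\Phi_\nu$ move the singularities with velocity $V_k=(\partial_k\Phi_\nu)\circ\Phi_\nu^{-1}$. The function $b$ is twice differentiable in $\theta$, but it need not be bounded or continuous in $\lambda$. Its behaviour in $\lambda$ is restricted by Muckenhoupt's $A_\infty$ condition
$$[f]_\infty:=\sup_B\big(\operatorname{avg}_Bf\big)\exp\big(-\operatorname{avg}_B\log f\big)<\infty,\tag{2}$$
where $B$ runs over all balls.

An important subclass is
$$f_\theta(\lambda)=\omega(\lambda,\theta)\prod_{j=1}^J|p_j(\lambda,\nu)|^{-2d_j},\qquad 0<|d_j|<\tfrac12.\tag{3}$$
Here $\omega>0$ and the $p_j$ are smooth real functions, even in $\lambda$, and the $d_j$ are coordinates of $\beta$. At every $(\lambda,\nu)$, the gradients $\nabla_\lambda p_j$ of those $p_j$ that vanish there are assumed linearly independent.

**Proposition 1.** *The model (3) satisfies **A1** and **A2**.*

## 3 Asymptotic properties of the estimators

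Let $\Omega\subset\mathbb R^D$ be bounded and convex, with $0$ in its interior. The field is observed on $\Lambda_T=T\Omega\cap\mathbb Z^D$, where $T\ge1$ is real. The choice $\Omega=[-\frac12,\frac12)^2$ gives $T\times T$ grids.

Let $\hat\theta_T$ maximize the exact likelihood over $\Theta$, and let $\mathcal I_T$ be the Fisher information matrix at $\theta_0$. Denote by $Z_T(u)$ the likelihood ratio of $\theta_0+\mathcal I_T^{-1/2}u$ to $\theta_0$, and put $\xi_T=\nabla\log Z_T(0)$.

**Theorem 1.** *Under **A1**–**A5** the following hold with respect to $P_0$ as $T\to\infty$.*

- *The model is locally asymptotically normal: $\xi_T\Rightarrow\mathcal N(0,\mathrm{Id})$ and, for every $M$,*
$$\sup_{|u|\le M}\big|\log Z_T(u)-u\cdot\xi_T+\tfrac12|u|^2\big|=o_P(1).$$
- *$\mathcal I_T^{1/2}(\hat\theta_T-\theta_0)=\xi_T+o_P(1)$.*
- *Twice the log-likelihood ratio of $\hat\theta_T$ to $\theta_0$ converges in law to $\chi^2_m$.*
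- *For large $T$ and all $x>0$, $P_0\big(|\mathcal I_T^{1/2}(\hat\theta_T-\theta_0)|>x\big)\le C\exp(-cx^c)$.*

*Without **A5**, the first three statements hold as $T\to\infty$ outside a set of logarithmic density zero.*

By the first two statements, $\hat\theta_T$ is regular and efficient in the sense of Hájek and Le Cam (van der Vaart 1998, Chapter 8). The third gives confidence regions that require no knowledge of the rates. Example 4 shows that the exceptional set cannot be removed.

To define the MCE, fix an even taper $\eta\in C_c^\infty(\operatorname{int}\Omega)$ with $\eta\ge0$ and $\eta(0)>0$. Put $\eta_t=\eta(t/T)/(\sum_s\eta(s/T)^2)^{1/2}$ and
$$H_T(\lambda)=\sum_t\eta_te^{it\cdot\lambda},\qquad I_T(\lambda)=\Big|\sum_t\eta_tY_te^{-it\cdot\lambda}\Big|^2,\qquad \tilde g=g*H_T^2.$$
Thus $\tilde f_\theta=E_\theta I_T$ is the spectral density smoothed at resolution $1/T$. Let $\hat\theta^*_T$ minimize over $\Theta$ the contrast
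$$U_T(\theta)=T^D\int\big(\log\tilde f_\theta+I_T/\tilde f_\theta\big).\tag{4}$$
At $\theta=\theta_0$ define
$$\mathcal S_T=T^D\int\nabla_\theta\log\tilde f_\theta\,(\nabla_\theta\log\tilde f_\theta)^\top,\qquad\mathcal A_T=\operatorname{Cov}_0\nabla U_T,\qquad\Xi_T=\mathcal S_T^{-1}\mathcal A_T\mathcal S_T^{-1}.$$

**Theorem 2.** *Assume **A1** and **A2**.*

- *There is $L_0>1$ such that $c\,\mathcal S_T\le\mathcal I_T\le C\,\mathcal S_{L_0T}$.*
- *If **A3**–**A5** also hold, then $\mathcal I_T^{-1}\le\Xi_T\le C\mathcal I_T^{-1}$ for large $T$, and $\Xi_T^{-1/2}(\hat\theta_T^*-\theta_0)\Rightarrow\mathcal N(0,\mathrm{Id})$.*

The next two theorems verify **A4** and **A5** and compute the information. In them, all quantities are evaluated at $\theta_0$.

**Theorem 3.** *Assume **A1**–**A3**. Let $S\subset\mathbb T^D$ be closed, $\delta=\operatorname{dist}(\cdot,S)$, $0\le\alpha<D$ and $d\ne0$. Suppose that*

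1. *$f_0$ is $C^1$ outside $S$, with $f_0\asymp\delta^{-2d}$ and $|\nabla\log f_0|\le C/\delta$;*
2. *the set $\{\delta\le\varepsilon\}$ has measure at most $C\varepsilon^{D-\alpha}$;*
3. *whenever $|k_\nu|=1$ and $\varepsilon\le c$, there are at least $c\varepsilon^{-\alpha}$ points $\xi\in S$, at mutual distances at least $\varepsilon$, with $\max_{|s|\le\varepsilon}\delta(\xi+sV_k(\xi))\ge c\varepsilon$.*

*Then **A4** and **A5** hold, and*
$$k^\top\mathcal I_Tk\asymp T^D|k|^2+|k_\nu|^2\times\begin{cases}T^D,&\alpha<D-2,\\ T^D\log T,&\alpha=D-2,\\ T^{\alpha+2},&\alpha>D-2.\end{cases}$$

Condition 3 says that the parameter moves $S$ off itself.

For a unit vector $n$ and $z\in n^\perp$, let $\ell(z)$ be the length of the chord $\Omega\cap(z+\mathbb Rn)$. The function
$$C_\Omega(n)=\int_{n^\perp}\ell(z)^2\,dz=\int_{\mathbb R}|\Omega\cap(\Omega+sn)|\,ds$$
is continuous. In the model (3), let $S_j=\{p_j=0\}$, with unit normal $n_j$ and Euclidean surface measure $dS$. Put
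$$\mathcal J_\nu=\frac1{2(2\pi)^{D-1}}\sum_j\frac{d_j^2}{1-2d_j}\int_{S_j}\frac{\nabla_\nu p_j(\nabla_\nu p_j)^\top}{|\nabla_\lambda p_j|^2}\,C_\Omega(n_j)\,dS,\tag{5}$$
$$\mathcal J_\beta=\frac{|\Omega|}2\int\nabla_\beta\log f_\theta\,(\nabla_\beta\log f_\theta)^\top.$$
Let $N_T$ be the diagonal matrix that multiplies $\nu$ by $T^{(D+1)/2}$ and $\beta$ by $T^{D/2}$.

**Theorem 4.** *In the model (3),*

- *$N_T^{-1}\mathcal I_TN_T^{-1}\to\operatorname{diag}(\mathcal J_\nu,\mathcal J_\beta)$;*
- *if **A3** holds and $\mathcal J_\nu$ is positive definite, then **A4** and **A5** hold and*
$$N_T(\hat\theta_T-\theta_0)\Rightarrow\mathcal N\big(0,\operatorname{diag}(\mathcal J_\nu^{-1},\mathcal J_\beta^{-1})\big).$$

So the information on $\beta$ depends on the window only through its volume, whereas its shape enters the leading term for $\nu$.

## 4 Proofs

Call a family of weights *admissible* if $[f]_\infty\le C$ and $\int f\asymp1$ for all its members. We use the following facts, which hold uniformly in such a family (Grafakos 2014a, Chapter 7).

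- The weights are doubling.
- For some $q>1$, $(\operatorname{avg}_Bf^q)^{1/q}\le C\operatorname{avg}_Bf$. Conversely, this reverse Hölder inequality implies (2).
- The Hardy–Littlewood maximal operator $\mathsf M$ is bounded on $L^s(f)$ for all large $s$.

Under **A1** and **A2**, the weights $f_\theta$, $w_\theta$ and $f_\theta+f_0$ are therefore admissible.

By Poisson summation, $|H_T|+T^{-1}|\nabla H_T|\le C_NT^{D/2}(1+T|\lambda|)^{-N}$ for every $N$. Also $H_T\ge cT^{D/2}$ for $|\lambda|\le c/T$. Doubling then gives, for large $N$,
$$\tilde f(\mu)\asymp T^D\!\!\int_{B(\mu,1/T)}\!f\asymp T^D\!\int\frac{f(\lambda)}{(1+T|\lambda-\mu|)^N},\qquad\tilde f(\lambda)\le C(1+T|\lambda-\mu|)^C\tilde f(\mu).\tag{6}$$

Let $\mathcal P_T$ be the span of $e^{it\cdot\lambda}$, $t\in\Lambda_T$, regarded as a subspace of $L^2(f)$. For an orthonormal basis $(P_i)$ put
$$K(\lambda)=\sum_i|P_i(\lambda)|^2=\sup_{P\in\mathcal P_T}\frac{|P(\lambda)|^2}{\int|P|^2f}.$$

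A real distribution $g$ defines the Hermitian form $\langle g,P\bar R\rangle$ on $\mathcal P_T$. Its Hilbert–Schmidt, operator and trace norms are denoted by $\|g\|_{T,f}$, $\|g\|^{\rm op}_{T,f}$ and $\|g\|^{\rm tr}_{T,f}$. They are nondecreasing in $T$. They equal the norms of $\Sigma(f)^{-1/2}\Sigma(g)\Sigma(f)^{-1/2}$, where $\Sigma(g)=(\langle g,e^{i(s-t)\cdot\lambda}\rangle)_{s,t\in\Lambda_T}$. Hence the Fisher information at $\theta$ in the direction $k$ is $\frac12\|\partial_kf_\theta\|^2_{T,f_\theta}$. We write
$$h=\theta-\theta_0,\qquad|k|_T^2=k^\top\mathcal I_Tk,\qquad\Delta_T(\theta)=\|f_\theta-f_0\|_{T,f_\theta+f_0}.$$

**Lemma 1.** *There are $r<\infty$ and $L_0>1$ such that, for admissible $f$ and real functions $a$:*

*(a) $|\nabla^jK|\le C_jT^{D+j}/\tilde f$ for $j\ge0$, and $\|Kf\|_q\le CT^D$;*

*(b) replacing $g$ by $\partial g/\partial\lambda_j$ multiplies each of the three norms by at most $CT$;*

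*(c) $\|af\|_{T,f}\le CT^{D/2}\|a\|_r$, $\ \|af\|^{\rm op}_{T,f}\le\min(\|a\|_\infty,CT^{1/4}\|a\|_r)$ and $\|af\|^{\rm tr}_{T,f}\le\int|a|Kf$;*

*(d) $c\|g\|_{T/L_0,f}\le T^{D/2}\|\tilde g/\tilde f\|_2\le C\|g\|_{T,f}$ and $\|\tilde g/\tilde f\|_\infty\le\|g\|^{\rm op}_{T,f}$.*

*Proof.* For $P\in\mathcal P_T$ and $s>0$, Peetre's inequality (Grafakos 2014b, Section 2.2) states that
$$|P(\mu)|+T^{-1}|\nabla P(\mu)|\le C_s(1+T|\lambda-\mu|)^{D/s}\big(\mathsf M|P|^s(\lambda)\big)^{1/s}.$$
Take $s$ so small that $\mathsf M$ is bounded on $L^{2/s}(f)$. Squaring and integrating against $f(\lambda)$ gives
$$T^{-2}\int|\nabla P|^2f+\int|P|^2\tilde f+|P(\mu)|^2\int_{B(\mu,1/T)}f\le C\int|P|^2f.\tag{7}$$
For the middle term we used $\int|P|^2\tilde f=\int(|P|^2*H_T^2)f$.

Differentiation preserves $\mathcal P_T$, so the first term of (7) gives (b). The third term gives $K\le CT^D/\tilde f$. The polynomial $K$ is reproduced by convolution with $\sum_t\chi(t/T)e^{it\cdot\lambda}$, where $\chi$ is a smooth cut-off equal to one on $\Omega-\Omega$. Together with (6), this bounds its derivatives. The reverse Hölder inequality on balls of radius $1/T$ gives $\|f/\tilde f\|_q\le C$, and (a) follows.

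We have $\|af\|_{T,f}^2\le\int a^2Kf$. For $P$ of unit norm, Jensen's inequality gives $\int|a||P|^2f\le(\int|a|^{4D}Kf)^{1/(4D)}$. Hölder's inequality and (a) now yield the bounds involving $\|a\|_r$. The bound by $\|a\|_\infty$ is immediate, and the trace bound follows from $a=a_+-a_-$.

For (d), consider the unit vectors $P_\mu=H_T(\cdot-\mu)/\tilde f(\mu)^{1/2}$. By the Cauchy–Schwarz inequality and (6), $|\langle P,P_\mu\rangle|^2\le CT^{-D/2}\int|P|^2|H_T(\cdot-\mu)|f$. Integration in $\mu$ gives the first inequality in
$$T^D\int|\langle P,P_\mu\rangle|^2\le C\|P\|^2,\qquad T^D\int|\langle AP_\mu,P_\mu\rangle|^2\le C\|A\|_{\rm HS}^2.\tag{8}$$
The second holds for every operator $A$ on $\mathcal P_T$, by summing the first over $P=A^*P_i$. If $A$ represents $g$, then $\langle AP_\mu,P_\mu\rangle=\tilde g(\mu)/\tilde f(\mu)$. This proves both upper bounds for $\tilde g/\tilde f$.

The Fourier coefficients of $H_T^2$ have the form $a_T(t/T)$, where $a_T$ is bounded in $C^\infty$ and $a_T\ge\frac12$ on a fixed ball about $0$. Let $\chi$ now be an even cut-off supported in that ball and equal to one near $0$. Let $g_1$ be the convolution of $\tilde g$ with $\sum_t(\chi/a_T)(t/T)e^{it\cdot\lambda}$. For large $L_0$, the distributions $g$ and $g_1$ define the same form on $\mathcal P_{T/L_0}$. By (6), $\|g_1/\tilde f\|_2\le C\|\tilde g/\tilde f\|_2$. By the middle term of (7), $|\int g_1P_i\bar R|^2\le C\int g_1^2|P_i|^2/\tilde f$ for $R$ of unit norm. Therefore
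$$\|g_1\|^2_{T,f}\le C\int g_1^2K/\tilde f\le CT^D\|g_1/\tilde f\|_2^2.\qquad\blacksquare$$

**Lemma 2.** *Let $w$ be admissible, let $a$ be a smooth real function, and let $\Phi$ be a smooth diffeomorphism with $\Phi'(\lambda)^\top\Omega\subset L_1\Omega$ for all $\lambda$. If $L_2>L_1$, then*
$$\|a\,\Phi_*g\|_{T,\Phi_*w}\le(\|a\|_\infty+C/T)\,\|g\|_{L_2T,w}+CT^{-1}\|g\|_{(C^1)^*}.$$
*The constant is uniform when $a$, $\Phi$ and $\Phi^{-1}$ are bounded in $C^\infty$.*

*Proof.* For $t\in\Lambda_T$ and $s\in\mathbb Z^D\setminus\Lambda_{L_2T}$, the phase $t\cdot\Phi(\lambda)-s\cdot\lambda$ has gradient of length at least $c(T+|s|)$. Its higher derivatives are $O(T)$. Repeated integration by parts shows that the $s$th Fourier coefficient of $(a\circ\Phi)e^{it\cdot\Phi}$ is $O((T+|s|)^{-N})$ for every $N$.

Let $P,R\in\mathcal P_T$ have unit norm in $L^2(\Phi_*w)$. Their coefficients are $O(T^C)$ by Lemma 1(a) and (6). Let $\Pi_aP$ be the Fourier sum of $(aP)\circ\Phi$ over $\Lambda_{L_2T}$. It differs from $(aP)\circ\Phi$ by $O(T^{-N})$ in $C^1$, for every $N$. Composition with $\Phi$ is an isometry from $L^2(\Phi_*w)$ to $L^2(w)$, so $\|\Pi_a\|\le\|a\|_\infty+O(T^{-N})$. Moreover,
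$$\langle a\Phi_*g,P\bar R\rangle=\langle g,\Pi_aP\,\overline{\Pi_1R}\rangle+O(T^{-N})\|g\|_{(C^1)^*}.$$
Taking Hilbert–Schmidt norms and using $\dim\mathcal P_T\le CT^D$ proves the lemma. $\blacksquare$

The first two $\theta$-derivatives of $w_\theta$ are pointwise continuous in $\theta$. By **A1** and the reverse Hölder inequality they are bounded in $L^s$ for some $s>1$. Hence $w_\theta$ is $C^2$ as a map into $L^1$, and (1) can be differentiated twice. With $V=V_k$, $\tau=(\partial_kb)\circ\Phi_\nu^{-1}$ and $\tau_2=(\partial^2_kb)\circ\Phi_\nu^{-1}$, we obtain
$$\partial_kf_\theta=\tau f_\theta-\operatorname{div}(Vf_\theta),\tag{9}$$
$$\partial_k^2f_\theta=(\tau^2+\tau_2)f_\theta-\operatorname{div}\big((\tau V+\partial_kV)f_\theta\big)-\operatorname{div}(V\partial_kf_\theta).\tag{10}$$
Here $V=O(|k_\nu|)$ and $\partial_kV=O(|k_\nu|^2)$ in $C^\infty$. By Lemma 1(b) and (c),
$$\|\partial_kf_\theta\|^{\rm op}_{T,f_\theta}\le C(T^{1/4}|k|+T|k_\nu|),\qquad\|\partial_kf_\theta\|_{T,f_\theta}\le CT^{1+D/2}|k|.\tag{11}$$

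**Lemma 3.** *Under **A1**–**A3** there is $T_0$ such that, for $T\ge T_0$ and $\theta\in\Theta'$,*
$$|k|_T\ge cT^{D/2}|k|,\qquad\Delta_T(\theta)\ge cT^{D/2}|h|.$$
*If **A4** also holds, then $\sup_{|k|_T\le1}T|k_\nu|\to0$.*

*Proof.* For smooth real $\psi$ put $F_T(\theta)=\int\psi\log\tilde f_\theta$ and $F(\theta)=\int\psi\log f_\theta$. We first show that $F_T\to F$ in $C^1(\Theta')$.

Since $\widetilde{\log f}\le\log\tilde f\le\tilde f^{1/2}$, the functions $\log\tilde f_\theta$ are bounded in $L^2$. By (9),
$$\partial_k\log\tilde f_\theta=-V\cdot\nabla\log\tilde f_\theta+e_T,\qquad e_T=\big(\widetilde{\tau f_\theta}-R_T\big)/\tilde f_\theta,\tag{12}$$
where
$$R_T(\mu)=\int\nabla(H_T^2)(\mu-\lambda)\cdot\big(V(\lambda)-V(\mu)\big)f_\theta(\lambda).$$
By (6), $|R_T|\le C|k|\tilde f_\theta$. Lemma 1(c) and (d) then give $\|e_T\|_2\le C|k|$.

The commutator $R_T$ is bilinear in $(V,f)$ and satisfies $\|R_T\|_1\le C\|V\|_{C^1}\|f\|_1$. It tends to $f\operatorname{div}V$ in $L^1$ for smooth $f$, and hence for every $f\in L^1$.

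Let $\theta_T\to\theta$. The functions $f_\theta$ and $\tau f_\theta$ depend continuously on $\theta$ in $L^1$. Thus, along $\theta_T$, we have $\log\tilde f\to\log f_\theta$ and $e_T\to\tau-\operatorname{div}V$ in measure. The $L^2$ bounds turn this into convergence in $L^1$. Since
$$\partial_kF_T=\int\operatorname{div}(\psi V)\log\tilde f_\theta+\int\psi e_T,$$
both $F_T$ and $\partial_kF_T$ converge uniformly, as claimed.

By Lemma 1(d), $|\partial_kF_T(\theta_0)|\le C\|\psi\|_2T^{-D/2}|k|_T$. Therefore, if $k_T\to k$ along some sequence,
$$|\langle\partial_k\log f_0,\psi\rangle|\le C\|\psi\|_2\liminf T^{-D/2}|k_T|_T.\tag{13}$$
Applied to unit vectors $k_T$, this inequality and **A3** give the first bound. For $D\ge3$ the last assertion follows at once. If it failed for $D=2$, there would be vectors with $|k_T|_T=T$ and $|(k_T)_\nu|\ge c$. They are bounded, and by (13) any limit point contradicts **A4**.

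By **A3** and compactness, we can choose finitely many $\psi$ such that the vector function $F$ has injective differential at $\theta_0$ and takes the value $F(\theta_0)$ only at $\theta_0$. Convergence in $C^1$ gives $|F_T(\theta)-F_T(\theta_0)|\ge c|h|$ for large $T$. Put
$$x=\log(\tilde f_\theta/\tilde f_0),\qquad y=\tanh(x/2)=\frac{\tilde f_\theta-\tilde f_0}{\tilde f_\theta+\tilde f_0}.$$
Then $|x|\le|y|(2+|x|)$ and $\|x\|_2\le C$. By Lemma 1(d),
$$c|h|\le\|x\|_1\le C\|y\|_2\le CT^{-D/2}\Delta_T(\theta).\qquad\blacksquare$$

**Lemma 4.** *Under **A1**–**A3** there is $L>2$ such that the following hold for $T\ge T_0$ and $\theta\in\Theta'$.*

*(a) $\|\partial_kf_\theta\|_{2T,f_\theta}\le C(1+T|h|)^2|k|_{LT}$.*

*(b) If $T|h|\le M$, then the norms of $L^2(f_\theta)$ and $L^2(f_0)$ are uniformly equivalent on $\mathcal P_T$, and*
$$\|f_\theta-f_0-\partial_hf_0\|_{T,f_0}\le C_M(|h|+T|h_\nu|)\,|h|_{LT}.$$

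*(c) Put $T_j=TL^{-j}$, and suppose that*
$$|k|_{LT}\le\Gamma^{j+1}|k|_{T_j}\quad\text{for all $k$ and all $j\ge0$ with }T_j\ge T_0.\tag{14}$$
*Then $1+\Delta_T(\theta)\ge c|h|_T^{\,c}$, with $c$ depending on $\Gamma$.*

*Proof.* (a) For $|h|>T^{-1/2}$ this follows from (11) and Lemma 3. Let $|h|\le T^{-1/2}$. We have $\partial_kf_\theta=(\Phi_\nu)_*g_\theta$, where
$$g_\theta=(\partial_kb)w_\theta-\operatorname{div}\big((\Phi_\nu')^{-1}(\partial_k\Phi_\nu)\,w_\theta\big),\qquad g_{\theta_0}=\partial_kf_0.$$
For $L$ large, Lemma 2 gives $\|\partial_kf_\theta\|_{2T,f_\theta}\le C\|g_\theta\|_{LT,w_\theta}+C|k|$.

By Lemma 1(c), $|\partial_h\log\int|P|^2w_\theta|\le CT^{1/4}|h|\le C$ for $P\in\mathcal P_{LT}$. So the norms on $\mathcal P_{LT}$ are uniformly equivalent along the segment $[\theta_0,\theta]$. On that segment, $\partial_hg=aw-\operatorname{div}(a_1w)$ with $\|a\|_r+\|a_1\|_r\le C|h||k|$. Lemmas 1 and 3 give
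$$\|g_\theta-g_{\theta_0}\|_{LT,w_\theta}\le CT^{1+D/2}|h||k|\le CT|h|\,|k|_T.$$
Since $\|g_{\theta_0}\|_{LT,w_\theta}\le C|k|_{LT}$, this proves (a).

(b) The first bound in (11) makes the norms uniformly equivalent along $[\theta_0,\theta]$. Apply Lemma 1 to the first two terms of (10). For the third, use Lemma 1(b) and Lemma 2 with $\Phi=\mathrm{id}$. On the segment this gives
$$\|\partial_h^2f\|_{T,f}\le CT^{D/2}|h|^2+CT^{1+D/2}|h||h_\nu|+CT|h_\nu|\big(\|\partial_hf\|_{2T,f}+|h|\big).$$
Now use (a), Lemma 3 and Taylor's formula.

(c) Let $h\neq0$ and $R=1+T|h|$. Fix a small $\varepsilon$, and let $i\ge1$ be the least integer with $T_i|h|\le\varepsilon$. Then $L^i\le CR$.

If $T_{2i}<T_0$, then $T\le CR^2$, and (11) gives $|h|_T\le CR^C$.

Otherwise, by (14), the product of the $i$ ratios $|h|_{LT_j}/|h|_{T_j}$, $i\le j<2i$, is at most $\Gamma^{2i}$. One of them is therefore at most $\Gamma^2$. At that scale $T_j$, the remainder in (b) is at most $C\varepsilon\Gamma^2|h|_{T_j}$. For $\varepsilon$ small enough,
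$$\Delta_T\ge\Delta_{T_j}\ge c|h|_{T_j}\ge c\Gamma^{-2i}|h|_T\ge cR^{-C}|h|_T.$$

In both cases $|h|_T\le CR^C(1+\Delta_T)$. Finally, $R\le C(1+\Delta_T)$ by Lemma 3, because $D\ge2$. $\blacksquare$

The last lemma is needed only for Theorem 4. From now on, $\chi$ is a fixed even smooth function equal to one on $[-1,1]$ and zero outside $[-2,2]$, with $0\le\chi\le1$.

**Lemma 5.** *Let $f$ be a fixed weight of the form (3), not necessarily even. Let $\xi$ lie on exactly one $S_j$, and put $d=d_j$ and $n=n_j(\xi)$. If instead $\xi$ lies on none, put $d=0$ and take any unit vector $n$. Choose $c_T=c(\xi)T^{2d}$ so that $f(\xi+x/T)/c_T\to|x\cdot n|^{-2d}$ in $L^1_{\rm loc}(\mathbb R^D)$. Then*
$$c_TT^{-D}K(\xi+x/T)\to\mathcal K(x\cdot n)$$
*locally uniformly with all derivatives. The function $\mathcal K$ is even, equals $|\Omega|$ when $d=0$, and satisfies*
$$\lim_{M\to\infty}\int_{\mathbb R}|s|^{-2d}\big(\chi(s/M)\mathcal K(s)\big)''ds=\frac{2\pi d^2}{1-2d}\,C_\Omega(n).\tag{15}$$

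*Proof.* By Lemma 1(a) and (6), it suffices to prove pointwise convergence. Let $\mathcal H$ consist of the functions $F$ of polynomial growth on $\mathbb R^D$ whose spectrum lies in $\overline\Omega$ and for which
$$\|F\|^2=(2\pi)^{-D}\int_{\mathbb R^D}|F(y)|^2|y\cdot n|^{-2d}dy<\infty.$$
We claim that the limit at $x$ is $\sup_{F\in\mathcal H}|F(x)|^2/\|F\|^2$.

Let $P_T$ be a polynomial of unit norm that attains $K(\xi+x/T)$. The functions $(c_TT^{-D})^{1/2}P_T(\xi+y/T)$ have spectrum in $\overline\Omega$ and are bounded by $C(1+|y|)^C$, as are their gradients. Every subsequence has a locally uniform limit point $F$, and $\|F\|\le1$ by Fatou's lemma. This gives the upper bound.

If $\hat F\in C_c^\infty(\operatorname{int}\Omega)$, then the periodization of $F(T(\cdot-\xi))$ belongs to $\mathcal P_T$. By rapid decay and doubling, its squared norm is $c_TT^{-D}(\|F\|^2+o(1))$. This gives the lower bound for such $F$. For general $F\in\mathcal H$, use $F((1-\varepsilon)y)\phi(\varepsilon y)$, where $\hat\phi\in C_c^\infty(\operatorname{int}\Omega)$ and $|\phi|\le\phi(0)=1$. By convexity this function is of the previous kind. Its squared norm is at most $(1-\varepsilon)^{2d-D}\|F\|^2$, and its value at $x$ tends to $F(x)$. The claim follows.

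Let $\kappa_\ell(s)$ be the same supremum in one dimension, for an interval of length $\ell$. The known reproducing kernel of the homogeneous de Branges spaces (de Branges 1968, Section 50; Holt and Vaaler 1996) and scaling give, with $\gamma=-d-\frac12$,
$$\kappa_2(s)=\pi|s|^{2d+1}\int_0^1(J_\gamma^2+J_{\gamma+1}^2)(t|s|)\,t\,dt,\qquad\kappa_\ell(s)=(\ell/2)^{1-2d}\kappa_2(\ell s/2).$$
In particular $\kappa_2(s)\le C(1+|s|)^{2d}$, and $\kappa_\ell=\ell$ when $d=0$.

For a Schwartz function $F\in\mathcal H$ and $y'\in n^\perp$, write $F(sn+y')=\int_{n^\perp}e^{iz\cdot y'}\varphi_z(s)\,dz$. The spectrum of $\varphi_z$ lies in the chord over $z$. By Plancherel's theorem, $\|F\|^2=\int\|\varphi_z\|^2dz$. The Cauchy–Schwarz inequality bounds the supremum at $sn+y'$ by
$$\mathcal K(s)=\int_{n^\perp}\kappa_{\ell(z)}(s)\,dz.$$
This bound is attained in $\mathcal H$ by taking $\varphi_z$ to be $e^{-iz\cdot y'}$ times the reproducing kernel at $s$ for that chord.

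For even $\phi\in C_c^\infty(\mathbb R)$, two integrations by parts give
$$\int_{\mathbb R}|s|^{-2d}\phi''ds=2d(2d+1)\int_{\mathbb R}|s|^{-2d-2}(\phi(s)-\phi(0))\,ds.$$
By dominated convergence, the limit in (15) is the right-hand side with $\phi=\mathcal K$.

We have $\int_0^\infty J_a^2(y)\,dy/y=1/(2a)$ for $a>0$ (Watson 1944, Section 13.42). By analytic continuation, this remains true for $-1<a<0$ once the leading term of $J_a^2$ at zero is subtracted. Subtracting $\kappa_2(0)$ removes exactly that term from $J_\gamma^2$. Hence
$$\int_{\mathbb R}|s|^{-2d-2}(\kappa_\ell(s)-\kappa_\ell(0))\,ds=\frac{\pi\ell^2}4\Big(\frac1{2\gamma}+\frac1{2\gamma+2}\Big)=\frac{\pi d\,\ell^2}{1-4d^2}.$$
Integration in $z$ gives (15). $\blacksquare$

**Proof of Theorem 1.** Condition **A5** implies (14) for all large $T$ with a fixed $\Gamma$. We let $T\to\infty$ through any set on which (14) holds. Put $h=\mathcal I_T^{-1/2}u$, so that $|h|_T=|u|$ and $T|h|\le C|u|$. We use the fact that all $L^s$ norms, $2\le s<\infty$, are equivalent on centred Gaussian quadratic forms.

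*Tail bound.* Let $x_i$ be the eigenvalues of $\Sigma(f_\theta-f_0)$ relative to $\Sigma(f_\theta+f_0)$. Simultaneous diagonalization and Lemma 4(c) give
$$E_0Z_T^{1/2}(u)=\prod_i(1-x_i^2)^{1/4}\le e^{-\Delta_T^2(\theta)/4}\le Ce^{-c|u|^c}.\tag{16}$$
By Lemma 4(a) and (14), for every $N$,
$$E_\theta|\nabla\log Z_T(u)|^N\le C_N(1+|u|)^{2N}.\tag{17}$$

Let $B$ be a unit ball whose centre corresponds to a point of $\Theta$. For large $T$, it corresponds to a subset of $\Theta'$. Morrey's inequality for $Z_T^{1/(2m+2)}$ gives
$$\sup_BZ_T^{1/2}\le C\int_BZ_T^{1/2}\big(1+|\nabla\log Z_T|^{m+1}\big)du.$$
For $X\ge0$, Hölder's inequality gives $E_0[Z_T^{1/2}X]\le(E_0Z_T^{1/2})^{1/2}(E_\theta X^4)^{1/4}$. Summing over balls and using (16) and (17), we find
$$E_0\sup_{|u|>x}Z_T^{1/2}\le Ce^{-cx^c}.$$
Since $Z_T\ge1$ at the maximizer, the fourth statement follows.

*Local expansion.* Fix $u$. The matrix $\Sigma(f_0)^{-1/2}\Sigma(f_\theta-f_0)\Sigma(f_0)^{-1/2}$ equals $A+E$, where $A$ corresponds to $\partial_hf_0$. We have $\|A\|_{\rm HS}^2=2|u|^2$. By (11) and Lemmas 3 and 4(b), $\|A\|_{\rm op}\to0$ and $\|E\|_{\rm HS}\to0$.

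Let $\zeta$ be the standardized data vector, with coordinates $\zeta_i$ in an eigenbasis of $A+E$. If $b_i$ are the eigenvalues, then
$$\log Z_T(u)=\frac12\sum_i\Big(\frac{b_i\zeta_i^2}{1+b_i}-\log(1+b_i)\Big)=\frac12(\zeta^\top A\zeta-\operatorname{tr}A)-\frac{|u|^2}2+o_P(1).$$
The first term on the right is $u\cdot\xi_T$. It is asymptotically $\mathcal N(0,|u|^2)$ by Lyapunov's theorem.

By (17), $E_0\int_{|u|\le M}|\nabla Z_T^{1/(m+1)}|^{m+1}du\le C_M$. Morrey's inequality makes $Z_T^{1/(m+1)}$ stochastically equicontinuous, so the expansion is uniform on balls. The maximizer is tight by the tail bound. It therefore differs by $o_P(1)$ from $\xi_T$, which maximizes $u\cdot\xi_T-|u|^2/2$. The maximum of $2\log Z_T$ is then $|\xi_T|^2+o_P(1)$. This proves the first three statements.

*Removal of **A5**.* We may take $T_0=L^{i_0}$. For $i\ge i_0$ put
$$a_i=\log\det\mathcal I_{L^{i+1}}-\log\det\mathcal I_{L^i}\ge0.$$
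By (11), $\sum_{i\le n}a_i\le Cn$. Consider the integers $n$ for which $a_{n-j}+\dots+a_{n+1}>(j+2)\log\Gamma$ for some $0\le j\le n-i_0$. By the discrete maximal inequality, they have upper density at most $C/\log\Gamma$.

Matrices with $0<A\le B$ satisfy $B\le(\det B/\det A)A$. So for every other $n$, (14) holds throughout $[L^n,L^{n+1})$. The first three statements thus hold along sets that increase with $\Gamma$ and whose lower logarithmic density tends to one. Letting $\Gamma$ grow sufficiently slowly with $T$ gives a single set of logarithmic density one. $\blacksquare$

**Proof of Theorem 2.** The first statement is Lemma 1(d) with $g=\partial_kf_0$.

For real $a$ put $G(a)=T^D\int a\,(I_T/\tilde f_0-1)$. This is a centred quadratic form in the standardized data. Its matrix is the real part of the matrix of the operator $T^D\int a(\mu)\langle\cdot,P_\mu\rangle P_\mu$. By (8) and duality, its operator norm is at most $C\|a\|_\infty$, and
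$$\operatorname{Var}_0G(a)\le CT^D\|a\|_2^2.\tag{18}$$

Let $u$ be as in the previous proof and $x=\log(\tilde f_\theta/\tilde f_0)$. Define $\varphi(x)=e^{-x}-1$ for $x\ge-1$, and continue it by its tangent for $x<-1$. Then $\varphi(x)\le e^{-x}-1$ and $x+\varphi(x)\asymp x^2/(1+|x|)$. Since $I_T\ge0$,
$$U_T(\theta)-U_T(\theta_0)\ge Q+X,\qquad Q=T^D\int(x+\varphi(x)),\quad X=G(\varphi(x)).\tag{19}$$
Equality holds when $\|x\|_\infty\le1$.

By Lemma 1(d), $Q\ge cT^D\|\tanh(x/2)\|_2^2\ge c\Delta^2_{T/L_0}(\theta)$. Lemmas 3 and 4(c) and **A5** then give $Q\ge c(T|h|)^2$ and $1+Q\ge c|u|^c$. By (11) and Lemma 1(d), $\|x\|_\infty\le CT|h|\le CQ^{1/2}$. Hence (18) yields $\operatorname{Var}_0X\le C(1+Q)^{3/2}$.

Lemmas 1(d) and 4(a) give $T^{D/2}\|\nabla_ux\|_2\le C(1+|u|)^2$. As $|1+\varphi'(x)|\le C\min(|x|,1)$, it follows that
$$|\nabla Q|\le CQ^{1/2}(1+|u|)^2,\qquad E_0|\nabla X|^N\le C_N(1+|u|)^{2N}.\tag{20}$$

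Thus $R=X/(1+Q)$ satisfies $E_0|R|^N\le C_N(1+|u|)^{-cN}$ and $E_0|\nabla R|^N\le C_N(1+|u|)^{2N}$. On a unit ball $B$, Morrey's inequality gives
$$\sup_B|R|^N\le C_N\int_B\big(|R|^N+|R|^{N-m-1}|\nabla R|^{m+1}\big)du.$$
Take $N$ large and sum over balls. Then $E_0\sup_{|u|>M}|R|^N\to0$ as $M\to\infty$, uniformly in large $T$. By (19), a minimizer with $Q\ge1$ has $|R|\ge\frac12$. Hence $|\hat\theta_T^*-\theta_0|_T$ is tight.

Put $s_T=\nabla_\theta\log\tilde f_\theta$ at $\theta_0$. For bounded $u$, (11) and Lemmas 1(d), 3 and 4(b) give
$$\|x\|_\infty\to0,\qquad T^{D/2}\|e^x-1-h\cdot s_T\|_2\to0.$$
Therefore
$$U_T(\theta)-U_T(\theta_0)=\tfrac12h^\top\mathcal S_Th-h\cdot G(s_T)+o_P(1).$$
By (20) and Morrey's inequality, this is uniform for bounded $u$. The first statement and **A5** give $\mathcal S_T\asymp\mathcal I_T$, so
$$|\hat\theta_T^*-\theta_0-\mathcal S_T^{-1}G(s_T)|_T=o_P(1).$$

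The vector $G(s_T)=-\nabla U_T(\theta_0)$ has covariance $\mathcal A_T\le C\mathcal S_T$, by (18). Its covariance with the exact score is $\mathcal S_T$, so $\mathcal A_T\ge\mathcal S_T\mathcal I_T^{-1}\mathcal S_T$. This proves the bounds on $\Xi_T$. For $|k|_T=1$, the form $G(k\cdot s_T)$ has variance bounded below and operator norm at most $C\|k\cdot s_T\|_\infty\to0$. Lyapunov's theorem gives asymptotic normality. $\blacksquare$

**Proof of Theorem 3.** Write $f=f_0$ and $\rho_T=\int_{1/T}^1\varepsilon^{D-3-\alpha}d\varepsilon$. We must show that $|k|_T^2\asymp T^D(|k|^2+\rho_T|k_\nu|^2)$.

By condition 1, doubling and (6), $\tilde f\asymp f$ where $\delta\ge1/T$. Condition 1 also gives, for all $\lambda,\mu\notin S$,
$$|f(\lambda)-f(\mu)|\le C(f(\lambda)+f(\mu))\,|\lambda-\mu|/\delta(\mu).$$
Insert this in $\nabla\tilde f(\mu)=\int\nabla(H_T^2)(\mu-\lambda)(f(\lambda)-f(\mu))$. Together with the general bound $|\nabla\tilde f|\le CT\tilde f$, it yields
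$$|\nabla\log\tilde f|\le C/(\delta+1/T).\tag{21}$$
By condition 2, $\int(\delta+1/T)^{-2}\le C(1+\rho_T)$. The upper bound now follows from (12) and the first statement of Theorem 2.

For the lower bound, let $|k_\nu|=1$ and $V=V_k$. Fix a large $M$, let $2M/T\le\varepsilon\le c$, and take a point $\xi$ from condition 3. The segment $\xi+sV(\xi)$, $|s|\le\varepsilon$, contains a piece along which $\delta$ passes from $\varepsilon/M$ to $c\varepsilon$ and stays between these values. Translate this piece by all vectors of length at most $\varepsilon/(2M)$ to obtain a tube.

On the tube, $\tilde f\asymp\delta^{-2d}$. If $M$ is large, $\log\tilde f$ therefore changes by at least one along each translate. The Cauchy–Schwarz inequality and Fubini's theorem give
$$\int_{\rm tube}\big(V(\xi)\cdot\nabla\log\tilde f\big)^2\ge c\varepsilon^{D-2}.$$
By (21), replacing $V(\xi)$ with $V$ changes the expression in brackets by $O(1)$.

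As $\xi$ and dyadic $\varepsilon$ vary, the tubes have bounded overlap. Summing over them gives $\|V\cdot\nabla\log\tilde f\|_2^2\ge c\rho_T-C$. By (12), Lemma 1(d) and homogeneity,
$$|k|_T^2\ge T^D(c\rho_T|k_\nu|^2-C|k|^2)$$
for every $k$. Combining this with the first bound of Lemma 3 proves the lower bound. Condition **A5** follows.

If $D=2$, then $\rho_T\to\infty$. The same tube estimate, applied to $f$ itself at all small scales, shows that $V\cdot\nabla\log f$ is not square integrable outside $S$. There $\partial_k\log f=\tau-\operatorname{div}V-V\cdot\nabla\log f$, so **A4** holds. $\blacksquare$

**Proof of Proposition 1.** Near any $(\lambda,\nu)$, linear independence gives smooth vector fields $W_i$ and smooth functions $c_{ij}$ with
$$(\partial_{\nu_i}+W_i\cdot\nabla_\lambda)p_j=c_{ij}p_j\quad\text{for all }j.$$
A partition of unity makes them global. Let $\Phi_\nu$ be the time-one map of
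$$\dot\lambda=\sum_i(\nu-\nu_0)_i\,W_i\big(\lambda,\nu_0+s(\nu-\nu_0)\big).$$
Then $p_j(\Phi_\nu(\lambda),\nu)$ is a smooth positive multiple of $p_j(\lambda,\nu_0)$. So (1) holds, and $b$ is a smooth function minus $2\sum_jd_j\log|p_j(\lambda,\nu_0)|$. This gives **A1**.

In local coordinates, $f_\theta\asymp\prod_j|x_j|^{-2d_j}$. This weight satisfies (2) uniformly for $d_j$ in compact subsets of $(-\frac12,\frac12)$, which gives **A2**. $\blacksquare$

**Proof of Theorem 4.** Fix $k$ and $V=V_k$, and write $\nabla_V=V\cdot\nabla$. For a weight $f$ of the form (3) put
$$Q(f)=(2\pi)^{1-D}\sum_j\frac{d_j^2}{1-2d_j}\int_{S_j}(V\cdot n_j)^2C_\Omega(n_j)\,dS.$$
On the singular hypersurfaces of $f_0$ we have $|V\cdot n_j|=|\partial_kp_j|/|\nabla_\lambda p_j|$. Hence $Q(f_0)=2k_\nu^\top\mathcal J_\nu k_\nu$.

*Step 1.* We show that
$$T^{-D-1}\int f\,\nabla_V^2K\to Q(f).\tag{22}$$
Let $\delta_j=\operatorname{dist}(\cdot,S_j)$, $\delta=\min_j\delta_j$ and $\chi_M=1-\prod_j(1-\chi(T\delta_j/M))$. Then
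$$\int f\nabla_V^2K=\int f\,\nabla_V^2(\chi_MK)+\int(1-\chi_M)K\operatorname{div}\big(V\operatorname{div}(Vf)\big).$$
Where $\delta\ge1/T$, Lemma 1(a) gives $Kf\le CT^D$. The second integral is therefore at most $CT^D\int_{\delta\ge M/T}\delta^{-2}\le CT^{D+1}/M$ in absolute value.

In the first integral, each ball of radius $1/T$ contributes $O(T^2)$, by Lemma 1(a) and (6). So the whole integral is $O_M(T^{D+1})$, and the part within distance $\varepsilon$ of the crossings is $O_M(\varepsilon T^{D+1})$.

Away from the crossings, use the coordinates $\lambda=\xi+sn_j(\xi)/T$ with $\xi\in S_j$. The normalized measure becomes $(2\pi)^{-D}T^{-1}(1+o(1))\,ds\,dS$. By Lemma 5,
$$T^{-D-2}f\,\nabla_V^2(\chi_MK)\to(V\cdot n_j)^2|s|^{-2d_j}\big(\chi(s/M)\mathcal K(s)\big)''.$$
The left side is dominated by $C_{M,\varepsilon}|s|^{-2d_j}$ on $|s|\le2M$. Letting $T\to\infty$, then $\varepsilon\to0$, then $M\to\infty$, we obtain (22) from (15).

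*Step 2.* Let $\Psi_s$ be the flow of $V$ and $f^s=(\Psi_s)_*f_0$, and let $K^s$ be the function $K$ for this weight. Each $f^s$ has the form (3), apart from evenness. The left side of (22) is bounded for $f^s$, uniformly in $|s|\le1$. Put $a_s(T)=\|\operatorname{div}(Vf^s)\|^2_{T,f^s}$. Differentiating the log-determinant twice gives
$$\frac{d^2}{ds^2}\log\det\Sigma(f^s)=\int f^s\nabla_V^2K^s-a_s(T).$$
By the inequalities of Jensen and Hadamard,
$$|\Lambda_T|\int\log f^s\le\log\det\Sigma(f^s)\le|\Lambda_T|\log\int f^s.$$
So the log-determinant is $O(T^D)$. Let $\psi$ be a smooth probability density supported in $(-\varepsilon,\varepsilon)$. Integrating by parts twice and using (22), we get
$$T^{-D-1}\int\psi(s)a_s(T)\,ds\to\int\psi(s)Q(f^s)\,ds.\tag{23}$$

It remains to remove the average. The flow preserves $V$, so $\operatorname{div}(Vf^s)=(\Psi_s)_*\operatorname{div}(Vf_0)$. For $|s|\le\varepsilon$, apply Lemma 2 to $\Psi_s$ and $\Psi_{-s}$ with $L_2=1+C\varepsilon$. Uniformly in $s$,
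$$(1-o(1))\,a_0(T/L_2)-o(1)\le a_s(T)\le(1+o(1))\,a_0(L_2T)+o(1).$$
Insert these bounds in (23) and let $\varepsilon\to0$. Since $Q(f^s)$ is continuous in $s$, we obtain $T^{-D-1}a_0(T)\to Q(f_0)$. The other term of (9) has norm $O(T^{D/2})$. This gives the block $\mathcal J_\nu$.

*Step 3.* By Lemmas 5 and 1(a), $T^{-D}Kf_0\to|\Omega|$ in $L^1$. Let $\Pi$ be the orthogonal projection of $L^2(f_0)$ onto $\mathcal P_T$, and let $a$ be a real trigonometric polynomial. The operator $(1-\Pi)a\Pi$ has rank $O(T^{D-1})$ and norm at most $\|a\|_\infty$. Hence
$$T^{-D}\|af_0\|^2_{T,f_0}=T^{-D}\int a^2Kf_0+O(1/T)\to|\Omega|\int a^2.$$
By Lemma 1(c), the limit extends to all $a\in L^r$. This gives the block $\mathcal J_\beta$.

For the mixed block, split $Vf_0$ using $\chi_1$. Lemma 1(b) and (c) give
$$\|\operatorname{div}(Vf_0)\|^{\rm tr}_{T,f_0}\le CT\int\chi_1Kf_0+CT^D\int_{\delta\ge1/T}\delta^{-1}\le CT^D\log T.$$
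Also $\|\tau f_0\|^{\rm tr}_{T,f_0}=O(T^D)$. By (11), a derivative in $\beta$ has operator norm $O(T^{1/4})$. The mixed entries of $\mathcal I_T$ are therefore $O(T^{D+1/4}\log T)=o(T^{D+1/2})$. This completes the first statement.

Condition **A3** makes $\mathcal J_\beta$ positive definite. If $\mathcal J_\nu$ is also positive definite, **A5** follows. Moreover, for $k_\nu\ne0$, some $\partial_kp_j$ is nonzero at a point of $S_j$ outside the crossings. Near that point $\partial_k\log f_0$ is of order $1/p_j$, so **A4** holds. Theorem 1 finishes the proof. $\blacksquare$

## 5 Examples

**Example 1 (singular sets of any dimension).** Let $0\le\alpha<D$ and $j=\lfloor\alpha\rfloor$, and write $\lambda=(\lambda',\lambda'')\in\mathbb T^{D-j}\times\mathbb T^j$. Let $E\subset\mathbb T^{D-j}$ be a small self-similar Cantor set of dimension $\alpha-j$, or a point if $\alpha=j$. Let $\varrho$ be its regularized distance (Stein 1970, Chapter VI). Consider
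$$f_\theta(\lambda)=\sigma^2\big[\varrho(\lambda'-\nu)\,\varrho(-\lambda'-\nu)\big]^{-2d},\qquad0<2d<D-\alpha.$$
Here $\nu$ ranges over a small ball on which the sets $\pm(E+\nu)$ stay apart.

Condition **A1** holds with diffeomorphisms that act as translations near the two pieces. The part of $E$ in a ball of radius $\varepsilon$ is covered by $Cs^{-(\alpha-j)}$ balls of radius $s\varepsilon$. This gives **A2** and condition 2 of Theorem 3. Because $\alpha-j<1$, it also shows that no segment of length $\varepsilon$ stays within $c\varepsilon$ of $E$, which gives condition 3.

The density determines $\theta$. Near the singular set, a derivative of $\log f_\theta$ in $\nu$ reaches the order $1/\delta$, whereas the other derivatives are $O(\log(1/\delta))$ and are linearly independent. Thus **A3** holds, and every rate in Theorem 3 occurs. In particular, an isolated pole in the plane is located at the rate $1/(T\sqrt{\log T})$, with a normal limit.

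**Example 2 (Gegenbauer fields).** The model of Espejo et al. (2015) is
$$f_\theta(\lambda)=\sigma^2\prod_{i=1}^2|2\cos\lambda_i-2\cos\nu_i|^{-2d_i},\qquad0<\nu_i<\pi,\quad0<d_i<\tfrac12.$$
On a $T\times T$ grid, each $S_i$ has length $4\pi$ and $C_\Omega(n_i)=1$. Also
$$\partial_{d_i}\log f_\theta=4\sum_{t\ge1}t^{-1}\cos(t\nu_i)\cos(t\lambda_i).$$
By Theorem 4, the five errors $T^{3/2}(\hat\nu_i-\nu_i)$, $T(\hat d_i-d_i)$ and $T(\hat\sigma^2-\sigma^2)$ are asymptotically independent and normal. Their variances are, respectively,
$$\frac{1-2d_i}{d_i^2},\qquad\frac1{2(\pi^2/3-\pi\nu_i+\nu_i^2)},\qquad2\sigma^4.$$
The contrast (4) estimates all five parameters at the same rates.

**Example 3 (spherical singularities).** Let (3) have one factor, vanishing on the sphere $|\lambda|=\nu<\pi$. Then (5) becomes
$$\mathcal J_\nu=\frac{d^2}{1-2d}\Big(\frac\nu{2\pi}\Big)^{D-1}\int_\Omega\int_\Omega\frac{dx\,dy}{|x-y|^{D-1}}.$$
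By Riesz's rearrangement inequality, a ball is the most informative window of a given volume.

**Example 4 (an exceptional set of windows).** Let $n_j=2^{5^j}$ and $w(x)=1+\sum_{j\ge1}2^{-j-1}\cos(n_jx)$. For $D=2$ and $\theta_0=0$ put
$$f_\theta(\lambda)=e^{\theta\cos\lambda_2}\,w(\lambda_1+\theta\sin\lambda_1),\qquad|\theta|\le\tfrac14.$$
These densities are bounded above and below, and $w'(x)\sin x\notin L^2$. So **A1**–**A4** hold. We use the expansion
$$\cos\big(n(x+\theta\sin x)\big)=\sum_lJ_l(n\theta)\cos((n+l)x).$$

Take the square grid with $T=n_j-1$. Its largest lag is $n_j-2$, so only the terms with index below $j$ contribute to the score at zero. Hence $\mathcal I_T\le CT^2n_{j-1}^2$. For $\theta=\mathcal I_T^{-1/2}$ we get $n_j\theta\ge c/n_{j-1}$, while $n_j\theta\to0$ by Lemma 3.

The covariance at lag $(n_j-2,0)$ is zero under $P_0$. Under $P_\theta$ it is asymptotic to $2^{-j-2}J_2(n_j\theta)\ge c2^{-j}n_{j-1}^{-2}$, because the other Bessel terms are exponentially small in $n_j$. This lag occurs $T$ times, so $\Delta_T^2(\theta)\ge c4^{-j}n_{j-1}\to\infty$. By (16), $Z_T(1)\to0$ in probability. Local asymptotic normality therefore fails along these windows.

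## 6 Directions for future research

The proofs use Gaussianity. It would be useful to study the contrast (4) for linear fields with other innovations, and to compute its efficiency relative to (5).

Condition (2) excludes spectra that vanish on open sets and poles that are unbounded on one side only, as in wave and $J$-Bessel models. The representation (1) excludes collisions of singularities, such as $\nu_i=0$ in Example 2.

The windows considered here expand at one rate in all directions. Unequal rates, and singular sets that are unknown nonparametrically, are not covered.

## Appendix

The set $\Theta$ is compact, and $\theta_0$ is an interior point. The conditions are imposed on a compact convex set $\Theta'$ that contains $\Theta$ in its interior. The distribution $\partial_k\log f_0$ is defined by $\psi\mapsto\partial_k\int\psi\log f_\theta$ at $\theta_0$. It exists under **A1**.

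**A1.** The densities $f_\theta$ are even and have the form (1). The diffeomorphisms $\Phi_\nu(\lambda)$ are jointly $C^\infty$ in $(\nu,\lambda)$. For almost every $\lambda$, the function $b(\lambda,\cdot)$ is $C^2$. It and its first two derivatives are bounded in absolute value by a function of $\lambda$ that belongs to $L^s$ for every $s<\infty$.

**A2.** $\sup_{\theta\in\Theta'}[f_\theta]_\infty<\infty$.

**A3.** If $\theta\ne\theta_0$, then $f_\theta\ne f_0$ on a set of positive measure. If $k\ne0$, then $\partial_k\log f_0\ne0$.

**A4.** If $D=2$ and $k_\nu\ne0$, then $\partial_k\log f_0\notin L^2$. That is, the Whittle information for the location parameters is infinite. Nothing is required for $D\ge3$.

**A5.** $\mathcal I_{2T}\le C\,\mathcal I_T$ for all large $T$.
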